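# A Short Coupling Proof of Total Variation Mixing for Weighted Quadratic Gibbs Samplers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let a random-scan Gibbs sampler with uniform coordinate choice and exact updates target the density proportional to $\exp\{-a\sum_{i<j}c_{ij}(x_i-x_j)^2\}$ on $[0,1]^d$, where $a\ge0$ and $c_{ij}=c_{ji}\ge0$. Ferudun proved an explicit worst-start total-variation mixing bound, linear in $a$, by entropy interpolation along Knothe–Rosenblatt maps. We give an elementary proof by coupling and change of measure. It uses one integration by parts on $[0,1]$, Pinsker's inequality and the coupon-collector bound. It also gives the smaller bound $\lceil d\log(8d)\rceil+\lceil256\,adW\rceil$ at tolerance $1/4$, where $W$ is the total weight. For every fixed connected weighted graph, this is sharp up to a universal factor as $a\to\infty$.

## 1 Model and mixing bound

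Fix $d\ge2$, $a\ge0$, and a symmetric $d\times d$ matrix $C=(c_{ij})$ with nonnegative entries and zero diagonal. On $Q=[0,1]^d$ consider

$$V(x)=a\sum_{i<j}c_{ij}(x_i-x_j)^2,\qquad \pi(dx)\propto e^{-V(x)}\,dx. \tag{1}$$

A step of the kernel $P$ picks one coordinate uniformly and redraws it from its conditional law under $\pi$. With $\mathrm{TV}(\mu,\nu)=\sup_B|\mu(B)-\nu(B)|$, let

$$d_P(t)=\sup_{x\in Q}\mathrm{TV}(P^t(x,\cdot),\pi),\qquad \bar d_P(t)=\sup_{x,y\in Q}\mathrm{TV}(P^t(x,\cdot),P^t(y,\cdot)),$$

and let $t_{\rm mix}(\epsilon)$ be the first $t$ with $d_P(t)\le\epsilon$. We write $\mathrm{KL}(\mu\mid\nu)=\int\log(d\mu/d\nu)\,d\mu$, with the natural logarithm. Pinsker's inequality states that $2\,\mathrm{TV}(\mu,\nu)^2\le\mathrm{KL}(\mu\mid\nu)$ for any two probability measures.

For fixed nonzero weights, the order $a$ was found by Gerencsér [1] when $d=2$, and by Gerencsér and Ottolini [2] for general $d$ in a Wasserstein distance. Ferudun [3] obtained the total-variation upper bound for general $d$ by adapting the entropy argument of Ascolani, Lavenant and Zanella [4]. We reprove it using coupling by change of measure, a method of Arnaudon, Thalmaier and Wang [5]; see also Wang [6] for a time-dependent drift. Its discrete-time relatives include the shifted divergences of Feldman, Mironov, Talwar and Thakurta [7] and their application to Langevin mixing by Altschuler and Talwar [8]. The argument closest to ours is that of Altschuler and Chewi [9, Section 3.2]. The strategy belongs to these works, and our contribution is a version suited to single-coordinate updates on the cube.

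Set

$$W=\sum_{i<j}c_{ij},\qquad c_i=\sum_jc_{ij},\qquad m=\lceil d\log(8d)\rceil .$$

**Theorem 1.1.** *For all $d$, $a$ and $C$ as above, connected or not, and every integer*

$$T\ge m+256\,adW, \tag{2}$$

*we have $d_P(T)\le\bar d_P(T)\le1/4$. Moreover, for $0<\epsilon<1$,*

$$t_{\rm mix}(\epsilon)\le T\lceil\log_4(1/\epsilon)\rceil. \tag{3}$$

Theorem 1.1 of [3] asserts that $d_P(T)\le1/4$ and $t_{\rm mix}(\epsilon)\le T\lceil\log_2(1/\epsilon)\rceil$ for

$$T=m+\lceil64dR^2\rceil,\qquad R^2=a\max\{W+m\max_ic_i,\ 4W\}.$$

Since $R^2\ge4aW$, this $T$ satisfies (2), so that theorem follows with its exact constants. Since $d\max_ic_i\ge2W$, we also have $64dR^2\ge128\,adW\log(8d)$. Thus (2) saves a logarithmic factor in the coefficient of $a$.

**Corollary 1.2.** *Fix $d$ and $C\ne0$. Let $W_*$ be the largest total edge weight of a connected component of the graph with edges $\{ij:c_{ij}>0\}$. As $a\to\infty$,*

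$$\big(\tfrac16-o(1)\big)\,adW_*\le t_{\rm mix}(1/4)\le(256+o(1))\,adW.$$

*In particular, $t_{\rm mix}(1/4)=\Theta_C(a)$. For a connected graph, $W_*=W$ and the two bounds differ by a universal factor.*

Sections 2–4 contain the whole proof of the theorem. We run two chains and tilt each update of the second toward the first. A tilt of strength $\theta$ shrinks their distance at a rate proportional to $\theta$, while its entropy cost is proportional to $\theta^2$. Gentle steering is therefore cheap. At strength $\theta=1$ the updated coordinates agree exactly. Section 5 proves the corollary and is not needed for the theorem.

## 2 One coordinate in a varying field

The conditional law of coordinate $i$ depends on the other coordinates only through the field

$$h_i(x)=\sum_jc_{ij}x_j\in[0,c_i].$$

Its density is $q_{i,h_i(x)}$, where

$$q_{i,h}(u)=\exp\{2ahu-ac_iu^2-\psi_i(h)\},\qquad 0\le u\le1,$$

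and $\psi_i(h)$ normalizes. Let $G_{i,h}$ be the inverse distribution function of $q_{i,h}$. If $U$ is uniform on $[0,1]$, then $G_{i,h}(U)$ has density $q_{i,h}$.

**Lemma 2.1.** *For $h,h'\in[0,c_i]$ and $\theta\in[0,1]$,*

$$c_i\,\mathbb E\,|G_{i,h'}(U)-G_{i,h}(U)|\le|h'-h|, \tag{4}$$

$$\mathrm{KL}\big(q_{i,h+\theta(h'-h)}\mid q_{i,h}\big)\le a\theta^2|h'-h|. \tag{5}$$

*Proof.* Drop the index $i$, and let $M=M(h)$ be the mean of $q_h$. Integrating the derivative of $(u-M)q_h(u)$ over $[0,1]$ gives

$$1-2ac\operatorname{Var}(q_h)=(1-M)q_h(1)+Mq_h(0)\ge0. \tag{6}$$

Differentiation under the integral gives $\psi'=2aM$ and $M'=2a\operatorname{Var}(q_h)$. Hence $0\le cM'\le1$.

For (4), assume $h\le h'$. The ratio $q_{h'}/q_h$ is nondecreasing, so $q_{h'}$ stochastically dominates $q_h$, that is, $G_{h'}\ge G_h$. The left side of (4) therefore equals $c(M(h')-M(h))\le h'-h$.

For (5), put $g=h+\theta(h'-h)$. By Taylor's theorem, for some $\xi$ between $g$ and $h$,

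$$\mathrm{KL}(q_g\mid q_h)=\psi(h)-\psi(g)-\psi'(g)(h-g)=aM'(\xi)\,\theta^2(h'-h)^2 .$$

Now use $|h'-h|\,M'(\xi)\le cM'(\xi)\le1$. $\square$

The proof includes the cases $a=0$ and $c_i=0$. The variance bound and the contractivity of the quantile coupling are also in [2, Lemmas 3.2 and 3.3].

## 3 A steered coupling from every pair of points

Let $\Phi(x,y)=\sum_ic_i|x_i-y_i|$. By the triangle inequality and the symmetry of $C$,

$$\sum_i|h_i(x)-h_i(y)|\le\Phi(x,y)\le2W. \tag{7}$$

Fix $x,y\in Q$ and numbers $\theta_t\in[0,1]$. Let $I_t$ and $U_t$, $0\le t<T$, be independent, with $I_t$ uniform on $\{1,\dots,d\}$ and $U_t$ uniform on $[0,1]$. Start from $X_0=x$ and $Y_0=y$. At step $t$, change only coordinate $i=I_t$, setting

$$X_{t+1}(i)=G_{i,h_i(X_t)}(U_t),\qquad Y_{t+1}(i)=G_{i,g_t}(U_t),$$

where

$$g_t=h_i(Y_t)+\theta_t\big(h_i(X_t)-h_i(Y_t)\big).$$

Thus $X$ is the Gibbs sampler, while the field used by $Y$ is moved a fraction $\theta_t$ of the way toward that of $X$. Put $\varphi_t=\mathbb E\,\Phi(X_t,Y_t)$.

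**Lemma 3.1.** *For $0\le t<T$,*

$$\varphi_{t+1}\le(1-\theta_t/d)\,\varphi_t. \tag{8}$$

*Moreover,*

$$\mathrm{TV}\big(\mathrm{Law}(Y_T),P^T(y,\cdot)\big)^2\le\frac a{2d}\sum_{t<T}\theta_t^2\varphi_t. \tag{9}$$

*Proof.* Let $\mathcal F_t$ be generated by $(I_s,U_s)_{s<t}$. Given $\mathcal F_t$ and $I_t=i$, only the $i$th term of $\Phi$ changes. By (4), its new mean is at most

$$|h_i(X_t)-g_t|=(1-\theta_t)\,|h_i(X_t)-h_i(Y_t)|.$$

Averaging over $i$ and using (7) gives $\varphi_{t+1}\le(1-\frac1d)\varphi_t+\frac{1-\theta_t}d\varphi_t$, which is (8).

To undo the steering, define

$$L_t=\frac{q_{i,h_i(Y_t)}(Y_{t+1}(i))}{q_{i,g_t}(Y_{t+1}(i))}\quad(i=I_t),\qquad L=\prod_{t<T}L_t .$$

These variables are bounded above and away from zero. Given $\mathcal F_t$ and $I_t=i$, the value $Y_{t+1}(i)$ has density $q_{i,g_t}$, which cancels the denominator. So for every bounded measurable $f$,

$$\mathbb E[L_tf(Y_{t+1})\mid\mathcal F_t]=Pf(Y_t),$$

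and by iteration $\mathbb E[Lf(Y_T)]=P^Tf(y)$. Hence $d\widetilde{\mathbb P}=L\,d\mathbb P$ is a probability measure under which $Y_T$ has law $P^T(y,\cdot)$. The distance in (9) is therefore at most $\mathrm{TV}(\mathbb P,\widetilde{\mathbb P})$. By Pinsker's inequality, (5) and (7),

$$2\,\mathrm{TV}(\mathbb P,\widetilde{\mathbb P})^2\le-\mathbb E\log L=\sum_{t<T}\mathbb E\,\mathrm{KL}\big(q_{I_t,g_t}\mid q_{I_t,h_{I_t}(Y_t)}\big)\le\frac ad\sum_{t<T}\theta_t^2\varphi_t.\qquad\square$$

The relative-entropy bound of [9, Theorem 3.2] requires a one-step estimate that fails here, because $\mathrm{KL}(P(x,\cdot)\mid P(y,\cdot))=\infty$ whenever $x\ne y$. This is why we shift the field of the chosen coordinate rather than the state.

## 4 Steering schedule and arbitrary accuracy

*Proof of Theorem 1.1.* Let $n=T-m\ge256\,adW$, and choose

$$\theta_t=\frac{2d}{2d+n-t}\quad(t\le n),\qquad\theta_t=1\quad(t\ge n).$$

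In each of the last $m$ steps, $X$ and $Y$ receive the same new value. They coincide at time $T$ if those steps visit every coordinate, so

$$\mathbb P(X_T\ne Y_T)\le d(1-1/d)^m\le1/8. \tag{10}$$

For $t<n$,

$$1-\frac{\theta_t}d\le\Big(1-\frac{\theta_t}{2d}\Big)^2=\frac{\theta_t^2}{\theta_{t+1}^2}.$$

By (8), the sequence $\theta_t^2\varphi_t$ is therefore nonincreasing up to time $n$. From then on, each term is at most $1-1/d$ times the preceding one. Since $\varphi_0\le2W$,

$$\frac a{2d}\sum_{t<T}\theta_t^2\varphi_t\le\frac a{2d}(n+d)\,\theta_0^2\varphi_0\le\frac{4adW}{n+2d}\le\frac1{64}. \tag{11}$$

Combining (9), (10) and (11), we obtain for all $x,y\in Q$

$$\mathrm{TV}(P^T(x,\cdot),P^T(y,\cdot))\le\mathbb P(X_T\ne Y_T)+\mathrm{TV}\big(\mathrm{Law}(Y_T),P^T(y,\cdot)\big)\le\tfrac18+\tfrac18 .$$

Thus $\bar d_P(T)\le1/4$. Averaging over $y\sim\pi$ shows that $d_P\le\bar d_P$. Also, $\bar d_P(t)$ is the operator norm of $P^t$ on bounded measurable functions for the seminorm $\sup f-\inf f$, so it is submultiplicative. Hence $d_P(\ell T)\le4^{-\ell}$ for every integer $\ell\ge1$, and (3) follows. $\square$

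## 5 Matching lower bound and scope

The order $\Theta_C(a)$ is deduced in [3] from the Wasserstein lower bound of [2]. To obtain an explicit coefficient, we apply the standard spectral lower bound (see [10, Chapters 12–13] for finite chains) to the weighted barycenter studied in [2, Section 4].

*Proof of Corollary 1.2.* Theorem 1.1 gives the upper bound. For the lower bound, take $a>0$ and a component $S$ of weight $W_*$. Let $f$ be $\sum_{i\in S}c_ix_i$ minus its $\pi$-mean. With inner products in $L^2(\pi)$, put $v=\langle f,f\rangle>0$ and $\lambda=\langle f,Pf\rangle/v$. The operator $P$ is an average of conditional expectations, so it is self-adjoint with spectrum in $[0,1]$. By (6),

$$(1-\lambda)v=\frac1d\sum_{i\in S}c_i^2\int\operatorname{Var}(q_{i,h_i(x)})\,\pi(dx)\le\frac{W_*}{ad}.$$

Let $\tau=t_{\rm mix}(1/4)$. Then $\bar d_P(\tau)\le1/2$, so $d_P(\ell\tau)\le2^{-\ell}$. Jensen's inequality for the spectral measure of $f$ gives

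$$v\lambda^{\ell\tau}\le\langle f,P^{\ell\tau}f\rangle\le2^{1-\ell}\|f\|_\infty^2 .$$

Taking $\ell$th roots and letting $\ell\to\infty$ yields $1-\tau(1-\lambda)\le\lambda^\tau\le1/2$. Therefore

$$\tau\ge\frac{adv}{2W_*}. \tag{12}$$

To bound $v$, fix $k\in S$ and condition on the differences $x_i-x_k$, $i\in S$, and on the coordinates outside $S$. These determine $V$. Hence $x_k$ is conditionally uniform on an interval of length $1-r$, where $r=\max_{i\in S}x_i-\min_{i\in S}x_i$. Since $f-2W_*x_k$ is conditionally constant,

$$v\ge\frac{W_*^2}3\int(1-r)^2\,d\pi .$$

The function $V_1=V/a$ does not depend on $a$. Fix $0<\delta<1$. As $S$ is connected, $V_1$ has a positive minimum $\kappa$ on the compact set $\{r\ge\delta\}$. The set $\{V_1\le\kappa/2\}$ has positive volume, so

$$\pi(r\ge\delta)\le\frac{e^{-a\kappa/2}}{\operatorname{vol}\{V_1\le\kappa/2\}}\longrightarrow0\qquad(a\to\infty).$$

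Thus $v\ge(1-o(1))W_*^2/3$, and (12) completes the proof. $\square$

The upper-bound proof in [3] extracts a smooth branch of the chain and bounds its density. It then uses the regularity of a triangular transport map, a Jacobian computation for the entropy, the variational description of Gibbs updates, and a nonlinear entropy recursion. Sections 2–4 need none of these steps, and share with [3] only the coupon-collector estimate and the final amplification of accuracy.

The interpolation inequality in [3] does hold for every smooth convex potential on the cube, whereas our proof uses the specific conditional laws of (1). Like [3], we treat only exact conditional updates. The lower bound is asymptotic for fixed $d$ and $C$, and the constants $1/6$ and $256$ have not been optimized.
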